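# An Asymptotically Minimax Algorithm for Learning Integer Scoring Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring system cuts each variable into bins and adds up one weight per variable. Sokolovska, Chevaleyre and Zucker bounded the excess empirical risk of their greedy binning algorithm by $O(1/K)$, where $K$ is the number of thresholds. Recent theory of greedy methods improves this to order $\min(1/K,\,p/K^2)$ for $p$ variables and real weights.

We determine the optimal bound for integer weights, with its leading constant, for every ratio $K/p$ as $K$ and $p$ grow. It is attained by one convex fit followed by a deterministic polynomial-time rounding, with no assumption on the data. When $K\ll p$ or $K\gg p$, the constant is optimal even among models with real weights, and for $K\gg p$ greedy splitting provably misses it. We also replace $p$ by the number $s$ of variables in the competing model, again with the sharp constant. This needs polynomially many convex fits for fixed $s$, and is NP-hard when $s$ is part of the input.

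## 1 Introduction

A clinical score is a short table of integers that a physician can add up by hand. The DiaRem score for diabetes remission [21], for example, has four variables and eight thresholds. The differences between the scores of neighbouring bins add up to 22, and we say that it has 22 *points*. We ask how much accuracy must be given up to obtain a table with few thresholds and few points.

Sokolovska, Chevaleyre and Zucker [20] introduced Fully Corrective Binning (FCB), which learns the bins and their real weights together. Their main result (Proposition 5 of [20]) concerns the empirical risk $R$ under a convex $\beta$-smooth loss. It states that the model $\theta$ obtained after $K$ splits satisfies

$$R(\theta)\le R(\hat\theta)+\frac{2\beta\,(\|\hat\theta\|_1+\|\hat\theta\|_{fused})^2}{K}\tag{1.1}$$

for every competing model $\hat\theta$.

Our main result, Proposition 9, gives a system with integer weights and at most $K+1$ points, hence at most $K+1$ thresholds, such that for every $\hat\theta$

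$$R(\theta)\le R(\hat\theta)+\frac{\Psi+9/4}{24K^2}\,\beta\,\|\hat\theta\|_{fused}^2,\qquad \Psi=\Psi(K,p)=p\Big(1-\big(1-\tfrac Kp\big)_+^3\Big).\tag{1.2}$$

Here $\min(K,p)\le\Psi\le\min(3K,p)$. Table 1 compares this bound with the earlier ones and with our lower bounds.

| Method | Size | Coefficient |
|---|---|---|
| FCB [20], with the larger norm in (1.1) | $K$ thresholds | $\le 2/K$ |
| FCB, from [11] (Lemma 3) | $K$ thresholds | $\le 2p/(K(K+3p))$ |
| FCB, worst case (Proposition 12) | $K$ thresholds | $\ge 2(p-1)/(9(K+3p-3)^2)$ |
| **Algorithm 1** (Proposition 9) | $K+1$ points | $\le(\Psi+9/4)/(24K^2)$ |
| Any method, worst case (Proposition 10) | $K$ points | $\ge(\Psi-9\sqrt\Psi)/(24K^2)$ |
| **Against $s$ variables** (Proposition 6) | $K$ thresholds | $\le(1+\varepsilon)s/(24(K-2s)^2)$ |

Table 1: The coefficient of $\beta\|\hat\theta\|_{fused}^2$ in the excess risk.

Section 2 reviews earlier work. Section 3 presents the algorithms and their guarantees, and Section 4 shows that the guarantees are sharp. We end with the questions that remain open.

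## 2 Related Work

SLIM and RiskSLIM [22, 23] learn integer weights by integer programming. Rounding real weights is a cheaper alternative [5]. FasterRisk [12] rounds after rescaling by a multiplier, as we do, and bounds the loss relative to the vector that was rounded. Boosted stumps are used to build scores in [8]. Our convex step is a variant of the fused lasso additive model [14].

The bound (1.1) rests on the analysis of fully corrective selection in [18], whose order $1/K$ is that of Maurey's sampling argument [15]. Faster rates for dictionaries of small metric entropy were proved for the squared loss in [19, 10]. The closest result we know is due to Li and Zhang [11, Lemma 3.5 and Theorem 3.6], who treat smooth convex objectives. They bound the excess risk by $2\beta A^2/\sum_t d_t^{-2}$, where $A$ is the atomic norm of the competitor and $d_t$ is the distance from the $t$-th selected feature to the span of the earlier ones. For thresholds this gives the order $p/K^2$, so we do not claim that order as new. These results do not provide integer weights or optimal constants. Moreover, Proposition 12 shows that no analysis of greedy splitting can give our bounds.

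We use several classical ideas. Dithering [17] and the allocation of a budget by a cube-root rule [13] come from quantization. Moving along concave directions is the principle of pipage rounding [1], and roundings that preserve constraints while staying close to independent rounding are studied in [9, 3]. To keep the leading constant, we need to enforce the budget at only an additive constant cost in quadratic error. Lemmas 7 and 8 do this.

Sparse regression is known to be hard even when both sparsity and accuracy are relaxed [7]. Our reduction also starts from two-prover games, and it locates the hardness at the sharp value $1/(8K)$.

## 3 Learning Scoring Systems of a Given Size

We first fix the notation and record what greedy theory gives. We then treat real weights and integer weights in turn.

### 3.1 Preliminaries

The sample is $\{X_i,Y_i\}_{i=1}^N$ with $X_i\in\mathbb R^p$. On $\mathbb R^N$ we use $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and its norm $\|\cdot\|$. We write $u^\circ$ for $u$ minus its mean.

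**Definition 1.** (Scoring model). A *component* for variable $j$ is a real function $h$ on the ordered set of observed values of that variable. We identify it with the vector $(h(X_{ij}))_i$. A *gap* is a pair of consecutive values, and it is a *threshold* of $h$ if $h$ changes across it. The variation $V(h)$ is the sum of the absolute changes across all gaps.

A *model* $\theta=(\theta_1,\dots,\theta_p)$ has one component per variable. Its score is $f_\theta=\sum_j\theta_j$, and $V(\theta)=\|\theta\|_{fused}=\sum_jV(\theta_j)$. It *uses* variable $j$ if $\theta_j$ is not constant.

**Definition 2.** (Discrete system). A model is a *discrete system with at most $K$ points* if $\theta_j=b_j+\delta n_j$, where the $b_j$ are constants, $\delta>0$, the $n_j$ are integer-valued, and $\sum_jV(n_j)\le K$.

Such a system has at most $K$ thresholds. Its user adds only the integers $n_j$; the constants and the unit $\delta$ serve to convert the total into a prediction. The *mass* of a set of values of a variable is the fraction of the sample falling in it.

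### 3.2 Problem Statement

Let $R(\theta)=\frac1N\sum_i\ell(f_\theta(X_i),Y_i)$, where $\ell(\cdot,y)$ is nonnegative and convex with a $\beta$-Lipschitz derivative. With $\nabla_\theta=(\ell'(f_\theta(X_i),Y_i))_i$, we have

$$R(\theta')\le R(\theta)+\langle\nabla_\theta,f_{\theta'}-f_\theta\rangle+\tfrac\beta2\|f_{\theta'}-f_\theta\|^2.\tag{3.1}$$

Let $\mathcal E(K,p)$ be the smallest number such that, for all samples with $p$ variables, all such losses and all $\hat\theta$,

$$\inf_\theta R(\theta)\le R(\hat\theta)+\mathcal E(K,p)\,\beta\,V(\hat\theta)^2,$$

where $\theta$ ranges over models with at most $K$ thresholds. Define $\mathcal E_{int}(K,p)\ge\mathcal E(K,p)$ in the same way for discrete systems with at most $K$ points.

As in [20], we describe convex minimisations as exact. Solving them to accuracy $\varepsilon$ adds $\varepsilon$ to the bounds of Propositions 6 and 9, which also covers infima that are not attained. The running time of our algorithms counts operations on real numbers.

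### 3.3 Relation to Greedy Feature Selection

FCB starts with one bin per variable and minimises $R$ over the weights. At each iteration it makes the split with the largest absolute gradient coordinate, and minimises again. After a preset number of iterations, the algorithm of [20] follows each split with a merge. The size then stops growing, so by Proposition 10 the worst-case excess risk cannot tend to zero. Throughout, FCB therefore means the splitting phase.

The next lemma specialises the argument of [11, Lemma 3.5] to thresholds. It is our baseline.

**Lemma 3.** After $K$ splits, FCB satisfies $R(\theta)\le R(\hat\theta)+2\beta p\,V(\hat\theta)^2/(K(K+3p))$ for every $\hat\theta$.

*Proof.* Write $V=V(\hat\theta)$ and let $\epsilon_t$ be the excess risk after $t$ splits. We may assume $\epsilon_K>0$. The current gradient $\nabla$ is orthogonal to the indicators of all current bins. Hence both coordinates created by the chosen split have absolute value
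$$\gamma=\max_{j,r}|\langle\nabla,\mathbb 1_{\{X_{\cdot j}>r\}}\rangle|.$$
Convexity gives $\epsilon_t\le-\langle\nabla,f_{\hat\theta}\rangle\le\gamma V$.

If the new bins have masses $\alpha',\alpha''$, adjusting their weights in (3.1) gains $\gamma^2(1/\alpha'+1/\alpha'')/(2\beta)$. Therefore
$$\frac1{\epsilon_{t+1}}-\frac1{\epsilon_t}\ge\frac{1/\alpha'+1/\alpha''}{2\beta V^2}.$$
Let $M_t$ be the sum of the reciprocal masses of all bins. Then $1/\alpha'+1/\alpha''\ge M_{t+1}-M_t+1$ and $M_0=p$. By Cauchy–Schwarz, $M_K\ge(K+p)^2/p$. Summing over $t$ proves the claim. □

### 3.4 Continuous Scoring Models

Our methods fit a model with many bins and then reduce it. Put $\psi(\rho)=1-(1-\rho)_+^3$. This function is concave and nondecreasing, and $\Psi=p\,\psi(K/p)$.

**Lemma 4.** (Dithering). Let $g$ be a component, $U$ uniform on $[0,1)$, and $n_U=\lfloor g+U\rfloor$.

(a) At each value, $n_U-g-U+\frac12$ is uniform on $[-\frac12,\frac12]$.

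(b) $\mathbb E\,n_U=g$ and $\mathbb E\,V(n_U)=V(g)$.

(c) If $\min g=0$, then $\mathbb E\|(n_U-g)^\circ\|^2\le\psi(V(g))/12$.

*Proof.* The quantity in (a) is $\frac12$ minus the fractional part of $g+U$. This proves (a) and $\mathbb En_U=g$. Across a gap, the increment of $n_U$ is zero or has the sign of the increment of $g$, which completes (b).

For (c), let $\rho=V(g)$, so that $0\le g\le\rho$. For any constant $c$, possibly depending on $U$, we have $\|(n_U-g)^\circ\|\le\|n_U-g-c\|$. The choice $c=U-\frac12$ gives the bound $1/12$. If $\rho<1$, then $n_U=0$ on the event $U<1-\rho$, and on this event we use $c=-\rho/2$ instead. At a value where $g=z$, this saves
$$\int_0^{1-\rho}\Big[(z+u-\tfrac12)^2-(z-\tfrac\rho2)^2\Big]du=\frac{(1-\rho)^3}{12}.\qquad\square$$

Dithering controls the number of thresholds only on average, and for an oscillating component that number can vary widely. With real weights, one extra threshold removes the difficulty.

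**Lemma 5.** (Merging bins). Let $\theta$ be a model, $j$ a variable and $k\ge1$ an integer. In polynomial time one can replace $\theta_j$ by a component with at most $k+1$ thresholds, increasing $R$ by at most $B=\beta V(\theta_j)^2/(24k^2)$.

*Proof.* Assume $V(\theta_j)>0$. By (3.1), replacing $\theta_j$ with $h$ increases $R$ by at most
$$c(h)=\langle\nabla_\theta,h-\theta_j\rangle+\tfrac\beta2\|h-\theta_j\|^2.$$
This cost is a sum of one quadratic term per value. Dynamic programming [4] minimises it over components with at most $k+1$ thresholds, so it suffices to show that the minimum is at most $B$.

Let $\delta=V(\theta_j)/k$ and $h_U=\delta(\lfloor\theta_j/\delta+U\rfloor-U+\frac12)$. By Lemma 4, $\mathbb E\,c(h_U)=B$, and $h_U$ has at most $k$ thresholds on average. For each number of thresholds that occurs with positive probability, keep one realisation whose cost is at most the conditional mean. Minimise the expected cost over mixtures of these realisations with at most $k$ thresholds on average.

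An optimal vertex of this linear program is either a single component, in which case we are done, or a mixture of two. In the second case we have $h^-,h^+$ with $k^-<k<k^+$ thresholds and
$$\Big(1-\frac d\Delta\Big)c(h^-)+\frac d\Delta\,c(h^+)\le B,\qquad d=k-k^-,\quad\Delta=k^+-k^-.\tag{3.2}$$

We splice $h^-$ and $h^+$ using first passage times, as in the cycle lemma. Arrange the $\nu$ values on a cycle, adding a last gap that never counts as a threshold. Index values and gaps periodically by $\mathbb Z$, with gap $r$ between values $r$ and $r+1$. Define $D(0)=0$ and
$$D(r)-D(r-1)=\mathbb 1_{\{r\text{ is a threshold of }h^+\}}-\mathbb 1_{\{r\text{ is a threshold of }h^-\}}.$$
Then $D(r+\nu)=D(r)+\Delta$, so $\tau(a)=\min\{r:D(r)\ge a\}$ exists for every integer $a$. We have $D(\tau(a))=a$, the map $\tau$ is strictly increasing, and $\tau(a+\Delta)=\tau(a)+\nu$. Each gap $\tau(a)$ is a threshold of $h^+$.

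Let $h^a$ equal $h^+$ on the values $\tau(a)+1,\dots,\tau(a+d)$, and $h^-$ elsewhere. On the gaps with these indices, $h^a$ has at most as many thresholds as $h^+$, which has exactly $d$ more there than $h^-$. Gap $\tau(a)$ adds at most one threshold. On the other gaps, $h^a$ has the thresholds of $h^-$. So $h^a$ has at most $k^-+d+1=k+1$ thresholds.

The $\Delta$ arcs $(\tau(a),\tau(a+1)]$, $a=1,\dots,\Delta$, partition the cycle. Each value therefore receives its weight from $h^+$ in exactly $d$ of $h^1,\dots,h^\Delta$. The average of their costs is thus the left side of (3.2), and one of them costs at most $B$. □

**Proposition 6.** *Let $1\le s\le p$, $m\ge1$ and $K>2s$ be integers. By solving at most $\binom ps(3m+3)^s$ convex problems and applying Lemma 5, one obtains a model $\theta$ with at most $K$ thresholds such that, for every $\hat\theta$ using at most $s$ variables,*

$$R(\theta)-R(\hat\theta)\le\Big(1+\frac1m\Big)^2\frac{\beta\big(\sum_jV(\hat\theta_j)^{2/3}\big)^3}{24(K-2s)^2}\le\Big(1+\frac1m\Big)^2\frac{\beta s\,\|\hat\theta\|_{fused}^2}{24(K-2s)^2}.\tag{3.3}$$

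*Proof.* Enumerate the sets $S$ of $s$ variables and the positive integers $(q_j)_{j\in S}$ with $\sum q_j\le(m+1)s$. For each $S$ there are $\binom{(m+1)s}{s}\le(3m+3)^s$ choices. Put
$$k_j=\Big\lceil\frac{q_j(K-2s)}{(m+1)s}\Big\rceil,$$
so that $\sum_{j\in S}(k_j+1)\le K$. Minimise the convex function
$$R(\theta)+\frac\beta{24}\sum_{j\in S}\frac{V(\theta_j)^2}{k_j^2}\tag{3.4}$$
over models using only variables in $S$. Keep the solution with the smallest value over the enumeration, and apply Lemma 5 to its variables in turn. The result has at most $K$ thresholds, and its risk is at most that smallest value.

If $V(\hat\theta)=0$, the claim follows. Otherwise take $S$ containing the variables used by $\hat\theta$. Let $\pi_j$ be proportional to $V(\hat\theta_j)^{2/3}$ with $\sum_{j\in S}\pi_j=1$. The choice $q_j=\max(1,\lceil ms\pi_j\rceil)$ is enumerated, and it gives $k_j\ge\frac m{m+1}\pi_j(K-2s)$. Evaluating (3.4) at $\hat\theta$ yields the first inequality. The second is Hölder's inequality. □

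The bound (3.3) does not depend on $p$, however the variables are correlated.

### 3.5 Discrete Scoring Systems

The splice of Lemma 5 joins components with different offsets, so it does not give integer weights. It also spends extra thresholds on every variable, which is too costly unless $K\gg p$. We now enforce a single budget on all variables together.

**Lemma 7.** (Rounding under one constraint). Let $a_1,\dots,a_r$ be vectors with $0<\|a_j\|^2\le\frac14$, let $L$ be affine, and let
$$\Phi(t)=L(t)+\Big\|\sum_jt_ja_j\Big\|^2+\sum_jt_j(1-t_j)\|a_j\|^2.$$
Given $t\in[0,1]^r$ and $c\in\mathbb R^r$, one can find in polynomial time $t'\in[0,1]^r$ with at most one fractional coordinate, such that $c^\top t'=c^\top t$ and $\Phi(t')\le\Phi(t)+\frac18$.

*Proof.* Call $z\ne0$ *admissible* if it is supported on the currently fractional coordinates and $c^\top z=0$. If a function is concave along an admissible $z$, a *move* for that function goes to the better end of the segment that the line $t+\mathbb Rz$ cuts from the cube. A move preserves $c^\top t$, does not increase the function, and makes a further coordinate integral.

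Make moves for $\Phi$ while one exists. Finding one amounts to testing a quadratic form for positive definiteness on a subspace. Let $J$ be the set of coordinates that remain fractional, and assume $|J|\ge2$.

Let $\Gamma$ be the Gram matrix of the unit vectors $a_j/\|a_j\|$, $j\in J$. In the coordinates $u_j=z_j\|a_j\|$, the quadratic part of $\Phi$ is $u^\top(\Gamma-I)u$. In these coordinates, let $P$ be the orthogonal projector onto the subspace $c^\top z=0$, which has codimension at most one. Since no move exists, $M=P(\Gamma-I)P$ is positive semidefinite. Since $\operatorname{tr}(\Gamma-I)=0$ and $\Gamma\succeq0$,
$$\operatorname{tr}M=-\operatorname{tr}\big((I-P)(\Gamma-I)\big)\le\operatorname{tr}(I-P)\le1.$$

For an admissible direction with at most two nonzero coordinates,
$$u^\top(\Gamma-I)u=u^\top Mu\le2\sum_{j\in J}M_{jj}u_j^2.$$
Hence the function
$$\Phi'(t)=\Phi(t)+2\sum_{j\in J}M_{jj}\,t_j(1-t_j)\|a_j\|^2$$
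is concave along every such direction. One exists whenever two coordinates are fractional. Keeping $M$ fixed, make moves for $\Phi'$ until at most one fractional coordinate remains. The claim follows because $\Phi\le\Phi'\le\Phi+\frac18$ on the cube. □

**Lemma 8.** (Rounding to a budget). Let $g$ be a model whose variation $V(g)=K$ is an integer, and let $w\in\mathbb R^N$. For a model $h$, put
$$Q(h)=\|(f_h-f_g)^\circ\|^2+\langle w,(f_h-f_g)^\circ\rangle.$$
In deterministic polynomial time one can find an integer-valued model $n$ with $V(n)\le K+1$ and $Q(n)\le\Psi/12+3/16$.

*Proof.* Adding constants to components changes neither $Q$ nor $V$, so assume $\min g_j=0$ for all $j$.

We first record a fact about variation. Let $m$ be an integer-valued component, and let $C_1,\dots,C_r$ be the maximal runs of consecutive values in a set $A$. Then
$$V\Big(m+\sum_l\tau_l\mathbb 1_{C_l}\Big)=V(m)+\sum_lc_l\tau_l\quad\text{for }\tau\in[0,1]^r,\qquad|c_l|\le2.\tag{3.5}$$
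Indeed, $\tau_l$ affects only the gaps at the two ends of $C_l$, and different runs share no gap. For an integer $d$, the function $|d\pm\tau_l|$ is affine on $[0,1]$.

*Step 1: two candidates per variable.* Dither the components independently, obtaining a random model $n$. The errors $n_j-g_j$ are independent with mean zero. By Lemma 4 and the concavity of $\psi$,
$$\mathbb E\,Q(n)=\sum_j\mathbb E\|(n_j-g_j)^\circ\|^2\le\frac1{12}\sum_j\psi(V(g_j))\le\frac\Psi{12}.$$

The law of $n_j$ has at most $N+1$ atoms. With the other laws fixed, $\mathbb EQ(n)$ is an explicitly computable linear function of it. For each $j$ in turn, minimise this function over laws on the same atoms with $\mathbb EV(n_j)=V(g_j)$, choosing an optimal vertex. Each law then has at most two atoms, and $\mathbb EQ(n)$ has not increased.

The components $\lfloor g_j+U\rfloor$ increase with $U$ and differ by at most one at each value. So we now have $n_j=m_j+B_j\mathbb 1_{A_j}$, with $m_j$ integer-valued and independent Bernoulli variables $B_j$ of means $t_j$. If there is one atom, or two that differ by a constant, fix $n_j$ at an atom and omit the coordinate $t_j$ from now on.

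*Step 2: all variables but one.* Let $h(t)$ be the model whose unfixed components are $m_j+t_j\mathbb 1_{A_j}$. By (3.5), $V(h(t))$ is affine in $t$, and it equals $K$ at the current point. Put $a_j=\mathbb 1_{A_j}^\circ$. If $A_j$ has mass $\alpha_j$, then $\|a_j\|^2=\alpha_j(1-\alpha_j)\in(0,\frac14]$. By independence,
$$\mathbb E\,Q(n)=Q(h(t))+\sum_jt_j(1-t_j)\|a_j\|^2=:\Phi(t).$$
This has the form required by Lemma 7. We obtain a point with $V(h(t))=K$, with $\Phi(t)\le\Psi/12+1/8$, and with at most one fractional coordinate. If there is none, we are done.

*Step 3: the last variable.* Let the remaining component be $m+t_0\mathbb 1_A$, where $A$ has mass $\alpha$. Replacing $(m,t_0,A)$ by $(m+\mathbb 1_A,1-t_0,A^c)$ changes this component by a constant and preserves $t_0(1-t_0)\alpha(1-\alpha)$. We may therefore assume $\alpha\le\frac12$.

Give each run $C_l$ of $A$, of mass $\mu_l$, its own coefficient $\tau_l$, and call the resulting model $\tilde h(\tau)$. The function
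$$\tilde\Phi(\tau)=Q(\tilde h(\tau))+\sum_l\tau_l(1-\tau_l)\mu_l$$
is concave, because $\|(\sum_lz_l\mathbb 1_{C_l})^\circ\|^2\le\sum_lz_l^2\mu_l$. At $\tau=(t_0,\dots,t_0)$ it equals
$$\Phi(t)+t_0(1-t_0)\alpha^2\le\frac\Psi{12}+\frac18+\frac1{16}.$$

Make moves for $\tilde\Phi$ that preserve $\sum_lc_l\tau_l$, until at most one coordinate is fractional. Set that coordinate to whichever of $0$ and $1$ gives the smaller value. The function $\tilde\Phi$ has not increased, and it now equals $Q$. By (3.5), the last change adds less than $2$ to the variation. The final variation is an integer, so it is at most $K+1$. □

**Algorithm 1. Penalised Fit with Budgeted Rounding**

> **Input:** training data, an integer $K\ge1$
> **Output:** a discrete system $\theta$ with at most $K+1$ points
>
> 1. Set $\lambda=\beta(\Psi+9/4)/(24K^2)$.
> 2. Compute a minimiser $\theta^*$ of the convex function $R(\theta)+\lambda V(\theta)^2$ over all models. If $V(\theta^*)=0$, return $\theta^*$.
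> 3. Set $\delta=V(\theta^*)/K$. Apply Lemma 8 with $g=\theta^*/\delta$ and $w=2\nabla_{\theta^*}/(\beta\delta)$, obtaining $n$.
> 4. Return $\theta=\delta n$, with a constant added to one component so that $f_\theta$ and $f_{\theta^*}$ have the same mean.

**Proposition 9.** (Main result). *For every sample and every integer $K\ge1$, Algorithm 1 returns a discrete system $\theta$ with at most $K+1$ points such that, for every model $\hat\theta$,*

$$R(\theta)\le R(\hat\theta)+\frac{\Psi(K,p)+9/4}{24K^2}\,\beta\,\|\hat\theta\|_{fused}^2.\tag{3.6}$$

*It uses one convex minimisation and a polynomial number of further operations.*

*Proof.* If $V(\theta^*)=0$, the claim follows from the optimality of $\theta^*$. Otherwise $f_\theta-f_{\theta^*}=\delta(f_n-f_g)^\circ$. By (3.1) and Lemma 8,
$$R(\theta)\le R(\theta^*)+\frac{\beta\delta^2}2Q(n)\le R(\theta^*)+\frac{\beta\delta^2}{24}\Big(\Psi+\frac94\Big)=R(\theta^*)+\lambda V(\theta^*)^2.$$
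By optimality, the right side is at most $R(\hat\theta)+\lambda V(\hat\theta)^2$. □

Since $\Psi\le3K$, the coefficient in (3.6) is at most $7/(16(K+1))$. It thus improves on (1.1) for every size $K+1\ge2$, and the term $\|\hat\theta\|_1$ disappears. For $1\ll p\ll K$, it is asymptotically 48 times smaller than the coefficient in Lemma 3.

## 4 Lower Bounds

In this section we construct data sets on which the guarantees are tight. We use real labels and the loss $\frac12(z-y)^2$, so $\beta=1$. We describe samples as finite distributions with rational probabilities, which are realised by repeating rows. We will use the elementary inequality
$$A\zeta^2+B(\zeta-1)^2\ge(1/A+1/B)^{-1},\qquad A,B>0.\tag{4.1}$$

### 4.1 Arbitrary Methods

**Proposition 10.** *Let $K\ge1$.*

*(a) For all $V_1,\dots,V_s>0$ and $\varepsilon>0$, there is a sample with $s$ variables and a model $\hat\theta$ of zero risk with $V(\hat\theta_j)=V_j$, on which every model with at most $K$ thresholds has risk at least*
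$$\frac{(\sum_jV_j^{2/3})^3}{24(K+s)^2}-\varepsilon.$$

*(b) $\mathcal E(K,p)\ge\dfrac{1-K/p}{8(\sqrt K+1)^2}$.*

*(c) $\mathcal E_{int}(K,p)\ge\dfrac{\Psi-9\sqrt\Psi}{24K^2}$.*

*Proof.* (a) Let the variables $x_j$ be independent and uniform on $\nu$ equally spaced values from $0$ to $1$, and let $y=\sum_jV_jx_j$. Within a bin of $L$ values, $x_j$ has variance $(L^2-1)/(12(\nu-1)^2)$. Suppose variable $j$ has $k_j$ thresholds. Independence and the convexity of $L^3$ give
$$2R\ge\sum_jV_j^2\,\frac{\nu^2/(k_j+1)^2-1}{12(\nu-1)^2}.$$
By Hölder's inequality, $\sum_jV_j^2/(k_j+1)^2\ge(\sum_jV_j^{2/3})^3/(K+s)^2$. Now take $\nu$ large.

(b) Assume $K<p$. With probability $1-\eta$, let the variables be independent fair bits. With probability $\eta$, let them all equal one fair bit. The label $y=\frac1p\sum_jx_j$ is the score of a model of variation one.

Consider a score $b+\sum_jz_jx_j$ with at most $K$ nonzero $z_j$, and put $\zeta=\sum_jz_j$. Then
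$$\sum_j(z_j-1/p)^2\ge\sum_j(z_j-\zeta/p)^2\ge\zeta^2(1/K-1/p).$$
By (4.1),
$$8R\ge(1-\eta)\zeta^2\frac{1-K/p}K+\eta(\zeta-1)^2\ge\frac{1-K/p}{K/(1-\eta)+1/\eta}.$$
Let $\eta$ tend to $1/(\sqrt K+1)$ through rational values.

(c) Assume $\Psi>81$, since otherwise there is nothing to prove. Put $\rho=K/p$, $r=\min(\rho,1)$ and $\eta=2/\sqrt\Psi$. Let $Z$ have density one on $(0,r)$ and atoms of mass $(1-r)/2$ at $0$ and at $r$. Let $Z'$ be an independent copy and $d=|Z-Z'|$. Direct integration gives $\frac12\mathbb Ed=r/4-r^3/12$ and $\frac12\mathbb Ed^2=r^2/4-r^3/6$. Hence
$$\tfrac p2\,\mathbb E\,d(1-d)=\Psi/12.\tag{4.2}$$

Draw the variables from the following mixture:

- with probability $1-2\eta$, they are independent copies of $Z$;
- with probability $\eta$, they all equal one copy of $Z$;
- with probability $\eta$, they all equal $0$ or all equal $\rho$, the two cases being equally likely.

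The label $y=\sum_jx_j$ is the score of a model of variation $K$.

Let $\theta$ be a discrete system with unit $\delta$ and at most $K$ points. Put
$$e_j(x)=\theta_j(x)-x,\quad S=\sum_je_j,\quad\sigma^2=\operatorname{Var}S(Z),\quad\xi=S(\rho)-S(0).$$
The three parts of the mixture give
$$2R(\theta)\ge(1-2\eta)\sum_j\operatorname{Var}e_j(Z)+\eta\sigma^2+\eta\xi^2/4.\tag{4.3}$$
The budget implies $K\delta\ge K+\xi$. So $\delta'=\min(\delta,1)$ satisfies $1-\delta'\le|\xi|/K$.

Fix $z\ge z'$ in $[0,r]$, and write $d=z-z'$ and $D_j=\theta_j(z)-\theta_j(z')$. Since $D_j\in\delta\mathbb Z$, we have $D_j^2\ge\delta'D_j$. Equivalently,
$$(D_j-d)^2\ge d(\delta'-d)+(\delta'-2d)(D_j-d).$$
Sum over $j$, using $pd\le K$ and $|\delta'-2d|\le2$:
$$\sum_j\big(e_j(z)-e_j(z')\big)^2\ge p\,d(1-d)-|\xi|-2|S(z)-S(z')|.$$
Taking half the expectation over $Z,Z'$ and using (4.2), we get
$$\sum_j\operatorname{Var}e_j(Z)\ge\Psi/12-|\xi|/2-\sqrt2\,\sigma.$$
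Insert this in (4.3). Since $\eta\sigma^2-\sqrt2\sigma\ge-1/(2\eta)$ and $\eta\xi^2/4-|\xi|/2\ge-1/(4\eta)$,
$$24R(\theta)\ge(1-2\eta)\Psi-9/\eta=\Psi-8.5\sqrt\Psi.$$

The law of $Z$ entered only through its support and the left side of (4.2). We may therefore replace it by a sufficiently close finite law on $[0,r]$ with rational probabilities, and $\eta$ by a nearby rational. This gives a sample on which $24R(\theta)\ge\Psi-9\sqrt\Psi$ for all such $\theta$. □

**Corollary 11.** *As $\min(K,p)\to\infty$, uniformly in the ratio $K/p$,*
$$\mathcal E_{int}(K,p)=(1+o(1))\,\frac p{24K^2}\Big(1-\big(1-\tfrac Kp\big)_+^3\Big).$$
*For real weights and $K\to\infty$, we have $\mathcal E(K,p)\sim1/(8K)$ if $K/p\to0$, and $\mathcal E(K,p)\sim p/(24K^2)$ if $K/p\to\infty$. For all $K\ge2$ and $p\ge1$, both quantities are within absolute constant factors of $\min(K,p)/K^2$.*

*Proof.* The upper bounds follow from Proposition 9 with $K-1$ in place of $K$. For real weights and $K/p\to\infty$, we instead use Proposition 6 with $s=p$ and $m\to\infty$. The lower bounds follow from Proposition 10, where in (a) we take $s=\min(K,p)$ equal variations and make any other variables constant. □

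Part (a) also shows that the constant $1/24$ in (3.3) is asymptotically sharp for every profile of variations.

### 4.2 Greedy Binning

**Proposition 12.** *Let $p=q+1\ge2$ and $K\ge1$. There is a sample, and a model $\hat\theta$ with one threshold and $V(\hat\theta)=1$, such that after $K$ splits FCB satisfies, however ties are broken,*
$$R(\theta)\ge R(\hat\theta)+\frac{2q}{9(K+3q)^2}.$$

*Proof.* Let $\nu$ be the smallest even integer with $q(\nu-1)\ge K$, so that $\nu<K/q+3$. Take independent variables, with $x_1,\dots,x_q$ uniform on $\{1,\dots,\nu\}$ and $x_p$ Bernoulli of mean $\eta$. Put
$$y=h\sum_{j\le q}(-1)^{x_j}+\gamma\,\frac{x_p-\eta}{\eta(1-\eta)},\qquad h=\frac2{3\nu q},\qquad0<\gamma<\frac{2h}{3\nu}.$$

As long as $x_p$ is not split, the fitted score is the sum of the bin averages of the terms $h(-1)^{x_j}$. Splitting $x_p$ then has absolute gradient $\gamma$. In any other variable, cutting the first value from a bin of $L\ge2$ values has absolute gradient $h/\nu$ if $L$ is even, and $(1-1/L)h/\nu$ if $L$ is odd. Both exceed $\gamma$.

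Such a bin exists before each of the first $K$ splits, so none of them uses $x_p$. Hence $R(\theta)\ge R(0)-qh^2/2$. The model with score $x_p-\eta$ has risk $R(0)-\gamma+\eta(1-\eta)/2$. As $\eta\to0$ and $\gamma\to2h/(3\nu)$, the resulting lower bound on the excess risk tends to
$$\frac{2h}{3\nu}-\frac{qh^2}2=\frac2{9q\nu^2}>\frac{2q}{9(K+3q)^2}.\qquad\square$$

For $1\ll p\ll K$, the actual excess risk of FCB on this sample is asymptotically at least $16/3$ times the guarantee (3.6). It exceeds the guarantee (3.3) with $s=1$ by a factor of order $p$.

### 4.3 Polynomial-Time Methods

One might hope to beat (3.6) efficiently when a much smaller system fits the data exactly. In general this is impossible, as we prove in the Appendix.

**Proposition 13.** *For every $\varepsilon>0$, given $K$ and a sample with binary variables, it is NP-hard to distinguish the following cases.*

*(i) Some discrete system with at most $\varepsilon K$ points and fused norm one has zero risk.*

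*(ii) Every model with at most $K$ thresholds has risk at least $(1-\varepsilon)/(8K)$.*

In case (i), Algorithm 1 achieves risk at most $(1+o(1))/(8K)$ with $K$ points, so this threshold is exact. Moreover, for any constant $C$, a guarantee $Cs\|\hat\theta\|_{fused}^2/K^2$ against all competitors with $s$ variables would separate the two cases for small $\varepsilon$. Unless P = NP, the bound of Proposition 6 therefore cannot be reached in polynomial time when $s$ is part of the input, even up to a constant factor.

## 5 Conclusions

We set out to find the best guarantee of the form (1.1). For discrete systems with many points and many variables, the optimal coefficient is asymptotically $\Psi(K,p)/(24K^2)$, and one convex fit followed by rounding attains it. When in addition $K\ll p$ or $K\gg p$, requiring integer weights costs nothing to leading order.

Two leading constants remain open, although Corollary 11 gives their orders. They are the constant for real weights when $K$ is proportional to $p$, and the constant for discrete systems when $p$ is bounded. Like (1.1), our bounds concern the empirical risk. We have not evaluated the algorithms experimentally.

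## Appendix

*Proof of Proposition 13.* A Label Cover instance consists of a biregular bipartite graph, an alphabet $\Sigma$, and a map $\pi_{e,v}:\Sigma\to\Sigma$ for each edge $e$ and each endpoint $v$ of $e$. A labelling $(a_v)$ satisfies $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$. We use the following theorem [2, 16, 6]. For every $\zeta>0$ there is a fixed alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most a fraction $\zeta$ of the edges.

We may assume that the graph is $D$-regular. To achieve this, replace each vertex by as many copies as there are vertices on the other side, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimal fraction is unchanged. By König's theorem, the edges split into $D$ perfect matchings. Let $s$ be the number of vertices, and set $K=Cs$ for an integer constant $C\ge1/\varepsilon$.

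There is one variable $x_{v,a}\in\{-1,1\}$ for each vertex $v$ and label $a$. Let $\chi_v$ and $\chi_{e,c}$, for $c\in\Sigma$, be pairwise independent uniform signs. A Hadamard matrix provides these on a sample space of polynomial size. For a rational constant $\eta$, draw a row as follows.

- With probability $\eta$, set $x_{v,a}=\chi_v$ and $y=\frac1{2s}\sum_v\chi_v$.
- Otherwise, choose one of the matchings uniformly and set $y=0$. If $e$ is its edge at $v$, set $x_{v,a}=\pm\chi_{e,\pi_{e,v}(a)}$, with sign $+$ on the left side and $-$ on the right.

If $(a_v)$ satisfies every edge, the score $\frac1{2s}\sum_vx_{v,a_v}$ has zero risk, fused norm one and $s\le\varepsilon K$ points. This is case (i).

Now suppose that no labelling satisfies more than a fraction $\zeta$. Consider a score $b+\frac1{2s}\sum z_{v,a}x_{v,a}$ with at most $K$ nonzero coefficients. Put
$$L_v=\{a:z_{v,a}\ne0\},\qquad k_v=|L_v|,\qquad Z_v=\sum_az_{v,a}.$$
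Call an edge $e=uv$ *separated* if $\pi_{e,u}(L_u)$ and $\pi_{e,v}(L_v)$ are disjoint.

Fix a constant $B$. Vertices with $k_v>B$ meet at most a fraction $2C/B$ of the edges. Choosing a uniform label from each nonempty list satisfies every other non-separated edge with probability at least $B^{-2}$. So the fraction of non-separated edges is at most $\kappa=2C/B+\zeta B^2$. The constants will be chosen so that $\kappa<1$.

On a separated edge, the two endpoints involve disjoint sets of signs. Endpoint $v$ involves at most $k_v$ of them, with coefficients summing to $\pm Z_v/(2s)$. The signs are orthonormal and centred, so, with the convention $0/0=0$,
$$8s^2R\ge\eta\sum_v(Z_v-1)^2+\frac{1-\eta}D\sum_{e\text{ separated}}\ \sum_{v\in e}\frac{Z_v^2}{k_v}\ge\frac1D\sum_{e\text{ separated}}\ \sum_{v\in e}\frac1{1/\eta+k_v/(1-\eta)}.$$
The second inequality uses regularity and (4.1); for $k_v=0$ it uses $Z_v=0$.

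The last sum has at least $(1-\kappa)Ds$ terms, and their denominators add up to at most $D(s/\eta+K/(1-\eta))$. By Cauchy–Schwarz,
$$8KR\ge\frac{(1-\kappa)^2}{1/(C\eta)+1/(1-\eta)}.$$
Choose $\eta$ small, then $C$ large, then $B$ large, and finally $\zeta$ small. The right side is then at least $1-\varepsilon$, which is case (ii). □
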